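# Capacity of Remote Classification With Arbitrary Encoders and Finite Class Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device describes an $N$-dimensional sample in $NR$ nats to a server, which must name its class. We study the number of classes that can be told apart as $N\to\infty$ at fixed $R$, with no restriction on the form of the encoder. *First*, let the classes be drawn independently from any rotation-invariant ensemble whose samples contain white noise and have concentrated energy, and let the encoder be fixed beforehand. We prove that a quantizer imitating additive Gaussian noise is optimal, up to a factor $e^{o(N)}$ in the number of classes and an arbitrarily small change in error probability. For subspace classes of dimension proportional to $N$, this gives the capacity exponent $F(R)$ in closed form, with a strong converse. The exponent is quadratic at low rates. *Second*, let subspace classes be selected from a random library of size $e^{cN^2}$. For small $c$, selection raises the exponent by at least order $c$ and at most order $\sqrt c$. As $c\to\infty$, the exponent tends to $\min\{R,F(\infty)\}$. Selection therefore changes the exponent only for libraries of size $e^{\Omega(N^2)}$. The upper bound also covers encoders trained on the library, provided that their description takes at most $e^{NF(R)}$ nats. The random-class results extend to block-fading channels.

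## I. Introduction

In edge inference, the sensor and the classifier sit at opposite ends of a wireless link. A device acquires a sample, a server holds the class models, and only a short description can pass between them. Lan, Du, Popovski and Huang [1] called this operation *remote classification*. They measured a link by its *classification capacity*, the number of classes it can keep apart at a prescribed error probability. They asked how this number depends on the communication rate, and how much it grows when classes are selected from a library instead of being drawn at random.

In [1], the device forwards finely quantized linear features, and the rate only fixes their number. A capacity in Shannon's sense should be optimized over everything the device can do with its bits, including nonlinear and learned feature extraction. This paper studies both questions under that optimization.

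### A. Classification, Oblivious Relaying, and the Information Bottleneck

A device that does not know the classes resembles a relay that does not know the codebook. Suppose that classes are i.i.d. patterns observed through a memoryless channel. The recognition capacity [3] and the oblivious-relay capacity [4] then reduce to the information bottleneck [5], which has a closed-form solution for jointly Gaussian variables [6].

Subspace classes fall outside this theory. A subspace is one object with order $N^2$ parameters, shared by all coordinates and visible only in the covariance of the sample. There is no product structure to single-letterize, and class and sample are not jointly Gaussian. Moreover, the exponent turns out to be strictly convex near $R=0$. Lagrangian bounds, which give only the concave envelope, cannot recover it.

### B. Subspace Classification and Random Rotations

Nokleby, Rodrigues and Calderbank [2] bounded the capacity of subspace classification from unquantized linear features. The noiseless two-class problem is known in communication complexity as vector-in-subspace [8]–[10], where the issue is the order of the message length. Kipnis and Reeves [7] showed that random spherical quantization acts like Gaussian noise, which is the phenomenon behind our direct part. To our knowledge, no matching converse over all encoders was available for subspace classes or for general rotation-invariant ones.

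Our converse was suggested by the formulas that Reeves [11] postulated for orthogonally invariant networks, but it does not assume them. It borrows four known ideas: Lindeberg replacement [12], revealing one measurement at a time [13], Gaussian approximation of random projections [14], [15], and decorrelating a posterior by a weak side observation [16]. The library bound uses concentration in the manner of the blowing-up method [17].

### C. Contributions and Organization

All results concern $N\to\infty$ at a fixed rate per dimension.

- **Random classes.** For every rotation-invariant ensemble with a white-noise component and concentrated energy, an encoder of rate $R$ fixed in advance is no better than a Gaussian channel of capacity $R$ (Theorems 1 and 2). The classes need not be Gaussian. Corollary 1 gives explicit exponents.
- **Class selection.** For subspaces of dimension proportional to $N$, selection from a random library of size $M$ starts to increase the exponent at the scale $\log M\asymp N^2$ (Theorem 3). Below that scale, even an encoder with up to $e^{NF(R)}$ nats of trained parameters gains nothing.
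- **Fading.** When the random-class exponent exists, it also governs block-fading links. With matched bandwidth, uncoded transmission attains it without channel knowledge at the device (Proposition 1).

*Organization:* Section II defines the models. Sections III and IV treat random and selected classes, Section V treats fading, and Section VI concludes. Proofs are in the Appendix.

## II. Models and Metrics

Logarithms are natural, $\gamma$ is the standard Gaussian density, and $d(\cdot\|\cdot)$ is the binary divergence. Rotations are elements of $SO(N)$. A subspace is identified with its orthogonal projector.

### A. Classification Model

A *class* is a probability measure $S$ on $\mathbb R^N$. An *ensemble* is a random class, specified for each $N$.

**Definition 1** (Isotropic and Noisy Ensembles). An ensemble is *isotropic* if its law is rotation invariant and a sample $x\sim S$ satisfies $|x|^2/N\to1$ in probability. It is *noisy* if every class is the convolution of some measure with $\mathcal N(0,\sigma_0^2I)$, for a fixed $\sigma_0>0$.

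The *subspace model* is the data model of [1], normalized to unit power. Let $P$ be a uniformly random $K$-dimensional subspace, with $K/N\to\kappa\in(0,1)$, and let $\sigma^2>0$ be the data SNR. The class is $\mathcal N(0,\Sigma_P)$, where

$$
\Sigma_P=\mu_0I+(\mu_1-\mu_0)P,\qquad \mu_0=\frac1{1+\kappa\sigma^2},\qquad \mu_1=\frac{1+\sigma^2}{1+\kappa\sigma^2}.
$$

This ensemble is isotropic and noisy.

### B. Communication Model

An *encoder of rate $R$* is any measurable map $T=f(x)$ with at most $e^{NR}$ values. Our benchmark is the *Gaussian link*

$$
y^R=\sqrt{1-e^{-2R}}\,x+e^{-R}z,\qquad z\sim\mathcal N(0,I),
$$

whose Shannon capacity is $R$ per dimension.

### C. Performance Metrics

One of $L$ equiprobable classes produces the sample. The server knows the classes and uses the optimal decision rule, with error probability $P_{\mathsf e}$. Fix $\epsilon\in(0,1)$.

*1) Random classes:* $C^{\mathsf{rnd}}_\epsilon(R)$ is the largest $L$ for which some encoder, fixed in advance, has $\mathbb EP_{\mathsf e}\le\epsilon$ over $L$ independent classes. The capacity $C^{\mathsf G}_\epsilon(R)$ is defined in the same way with $y^R$ in place of $T$.

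*2) Class selection:* A family $\mathcal F$ of rate-$R$ encoders is fixed, and then a library of $M$ independent classes is drawn. $C^{\mathsf{sel}}_\epsilon(R)$ is the largest $L$ for which some $L$ library members and some $f\in\mathcal F$ have $P_{\mathsf e}\le\epsilon$. Choosing $f$ after seeing the library models training, and $\log|\mathcal F|$ is the description length of the trained encoder.

**Remark 1** (Relation to Earlier Scaling Laws). In [1], $K$ and $\sigma^2$ may stay fixed while the number $N$ of features grows with the rate. In that regime, Fano's inequality gives, for any $L$ subspaces,

$$
(1-\epsilon)\log L\le \tfrac N2\log\left(1+K\sigma^2/N\right)+\log2\le \tfrac12K\sigma^2+\log 2 .
$$

The capacity is therefore bounded, and the unbounded growth stated in Theorems 1 and 2 of [1] cannot hold there. We use the questions and data model of [1], but none of its bounds.

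## III. Classification Capacity with Random Classes

### A. Information Densities

For an observation $Y$ of the sample, let $i(S;Y)=\log[p(Y|S)/p(Y)]$. The standard threshold bounds [18] state that, for $L$ independent classes and $t>0$,

$$
\Pr\big(i(S;Y)\le\log L-t\big)-e^{-t}\le \mathbb EP_{\mathsf e}\le \Pr\big(i(S;Y)\le\log L+t\big)+e^{-t}. \tag{1}
$$

The lower bound remains valid if $p(Y)$ is replaced by any other density, and it then holds for fixed classes as well.

For sequences of real random variables, write $X\preceq Y$ if, for every $\delta>0$,

$$
\sup_a\,[\Pr(X>a+\delta N)-\Pr(Y>a)]\le o(1).
$$

This relation is transitive.

**Lemma 1** (Basic Properties). *Let the ensemble be isotropic, and let $0\le R\le R'$ be bounded as $N\to\infty$.*

*(a) If $S\to Y\to Y'$ is a Markov chain, then $i(S;Y')\le i(S;Y)+O_P(1)$.*

*(b) $\log[p(y^R)/\gamma(y^R)]=o_P(N)$ and $i(x;y^R)=NR+o_P(N)$.*

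*(c) $i(S;y^R)\preceq i(S;y^{R'})\preceq i(S;y^R)+N(R'-R)$.*

*Proof:* See Appendix A.

### B. Comparison with the Gaussian Link

The main work is done for an isotropic ensemble whose sample $u$ satisfies $|u|=\sqrt N$. Split the coordinates into $J$ consecutive blocks whose sizes differ by at most one. A *profile* is a vector $\lambda\in[0,\infty)^N$ that is constant on blocks, and $\bar\lambda$ denotes its average. Define

$$
y_i^\lambda=\sqrt{1-e^{-2\lambda_i}}\,u_i+e^{-\lambda_i}z_i,\qquad
\jmath(\lambda)=\log\frac{p(y^\lambda|S)}{\gamma(y^\lambda)} .
$$

A scalar argument of $\jmath$ stands for a constant profile.

The first lemma replaces an arbitrary encoder by parallel Gaussian links. The profile records how the chain rule distributes the encoder's rate over random coordinates.

**Lemma 2** (Replacement). *Fix $R,\eta,\delta>0$ and $J\ge2$. Let $Q$ be an independent uniform rotation, $v=Qu$, and $w\sim\mathcal N(0,I)$ independent noise. Let $T$ be any randomized function of $v+\sqrt\eta\,w$ with at most $e^{NR}$ values, and put $i_T=\log[p(T|S,Q)/p(T)]$.*

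*There is a bounded random profile $\lambda$, independent of $(S,u,z)$ and taking $O(1)$ values, such that $\bar\lambda\le R+6\delta$ for large $N$ and*

$$
\mathbb E\,[\,i_T-\jmath(\lambda)\,]^+\le \frac N{2J}\log\Big(1+\frac1\eta\Big)+o(N).
$$

*Proof:* See Appendix C.

The second lemma shows that the rate is best spread evenly.

**Lemma 3** (Equalization). *For fixed $J$ and bounded deterministic profiles, $\mathbb E[\jmath(\lambda)-\jmath(\bar\lambda)]^+=O(\sqrt N)$, uniformly over isotropic ensembles on the sphere.*

*Proof:* See Appendix D.

**Theorem 1** (Optimality of the Gaussian Link). *For every noisy isotropic ensemble, every $R>0$, and every sequence of encoders of rate $R$,*

$$
i(S;T)\preceq i(S;y^R).
$$

*Proof:* See Appendix E.

### C. $\epsilon$-Classification Capacity

**Theorem 2** (Capacity with Random Classes). *For every noisy isotropic ensemble, $R>0$, and $0<\epsilon<\epsilon'<1$,*

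$$
\log C^{\mathsf{rnd}}_\epsilon(R)\le\log C^{\mathsf G}_{\epsilon'}(R)+o(N),\qquad
\log C^{\mathsf G}_\epsilon(R)\le\log C^{\mathsf{rnd}}_{\epsilon'}(R)+o(N).
$$

*If $i(S;y^R)/N$ converges in probability to a constant $F(R)$, then $\frac1N\log C^{\mathsf{rnd}}_\epsilon(R)\to F(R)$ for every $\epsilon\in(0,1)$.*

*Proof:* See Appendix E.

**Corollary 1** (Explicit Exponents). *Let the ensemble be noisy and isotropic, and put $q=1-e^{-2R}$.*

*(a) Suppose that the classes are Gaussian, with arbitrary means. Suppose that their covariances are bounded in norm in probability and have spectral distributions converging in probability to $\nu$. Then*

$$
F(R)=-\frac12\int\log(1-q+q\mu)\,\nu(d\mu).
$$

*In particular, in the subspace model,*

$$
F(R)=\frac12\,d\Big(\kappa\,\Big\|\,\kappa+(1-e^{-2R})\frac{\kappa(1-\kappa)\sigma^2}{1+\kappa\sigma^2}\Big). \tag{2}
$$

*(b) Suppose that a class is a uniform rotation of the law of $N$ i.i.d. copies of a variable $X$ with $\mathbb EX^2=1$. Then $F(R)=R-I(X;\sqrt{e^{2R}-1}\,X+Z)$, where $Z\sim\mathcal N(0,1)$.*

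*Proof:* See Appendix E.

**Remark 2** (Quadratic Law). Expanding (2) at $R=0$ gives

$$
F(R)=\frac{\kappa(1-\kappa)\sigma^4}{(1+\kappa\sigma^2)^2}\,R^2+O(R^3).
$$

At low rates, almost none of the transmitted information concerns the label, whatever the encoder. For $\kappa=1/2$ and a data SNR of 15 dB, rates of $0.25$, $1$ and $2$ bits per dimension give exponents of about $0.028$, $0.25$ and $0.54$ bits.

**Remark 3** (Universality). The optimal quantizer is built from i.i.d. Gaussian codewords and does not depend on the ensemble. Part (a) covers the random linear and affine subspaces of [2]. When $\nu$ is a point mass, it reduces to the classical Gaussian bottleneck formula.

## IV. Classification Capacity with Class Selection

This section concerns the subspace model, with $F$ given by (2). Note that $F(R)<\min\{R,F(\infty)\}$ for $0<R<\infty$.

### A. Exponential Converse

Selection can exploit rare classes, so the converse must be strengthened to rare events. Let $p$ denote the law of $T$ when $P$ is uniform.

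**Lemma 4** (Exponential Converse). *There is a constant $A_*=A_*(\kappa,\sigma)$ with the following property. Fix $R>0$ and $a\in(0,1]$. For all large $N$, every encoder of rate $R$, and every measurable assignment of message sets $\mathcal D(P)$ satisfying*

$$
p(\mathcal D(P))\le e^{-N(F(R)+A_*\sqrt a)},
$$

*we have $\Pr(T\in\mathcal D(P))\le e^{-aN}$.*

*Proof:* See Appendix F.

### B. $\epsilon$-Classification Capacity

**Theorem 3** (Capacity with Class Selection). *Fix $R>0$ and $\epsilon\in(0,1)$ in the subspace model. There are positive constants $b_1,b_2,c_0$, depending only on $\kappa,\sigma,R,\epsilon$, such that the following statements hold for each fixed $c>0$, with probability tending to one over a library of size $M=\lceil e^{cN^2}\rceil$.*

*(a) For any given family with $\log|\mathcal F|\le e^{NF(R)}$,*

$$
\tfrac1N\log C^{\mathsf{sel}}_\epsilon(R)\le F(R)+b_2\sqrt c .
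$$

*Without any restriction on $\mathcal F$, the left side is at most $\min\{R,F(\infty)\}+o(1)$.*

*(b) If $c\le c_0$, there is a single encoder, fixed before the library is drawn, for which*

$$
\tfrac1N\log C^{\mathsf{sel}}_\epsilon(R)\ge F(R)+b_1c .
$$

*(c) For each $\delta>0$ and all sufficiently large $c$, a single such encoder attains $\min\{R,F(\infty)\}-\delta$.*

*Consequently, if $e^{NR}\le M\le e^{o(N^2)}$, the best exponent over families with $\log|\mathcal F|\le e^{NF(R)}$ is $F(R)$.*

*Proof:* See Appendix G.

**Remark 4** (Value of Selection and Training). Unrestricted selection turns the quadratic low-rate law into a linear one, but the required library is enormous. A library of size $e^{N^{1.99}}$ leaves the exponent unchanged. The same is true if the device also stores one trained nat for each of the $e^{NF(R)}$ classes that the universal quantizer resolves.

## V. Extension to Fading Channels

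Let the device send a vector $X(x)$ of $\lceil\beta N\rceil$ complex symbols with $|X|^2\le\beta N$. The server receives $\sqrt\rho\,hX$ in unit complex Gaussian noise and knows the block-fading gain $h$. Put $R(h)=\beta\log(1+\rho|h|^2)$. Let $C_\epsilon(h)$ be the random-class capacity, optimized over all maps $X$, analog or digital, which may depend on $h$.

**Proposition 1** (Capacity under Block Fading). *Let the ensemble be noisy and isotropic, and suppose that the limit $F(R)$ in Theorem 2 exists for every $R>0$. Then $\frac1N\log C_\epsilon(h)\to F(R(h))$ for every $h\ne0$. If $\beta=1/2$, uncoded transmission attains this exponent for every $h$ without knowledge of $h$ at the device.*

*Proof:* See Appendix H.

**Remark 5** (Outage and Ergodic Capacities). Consider the subspace model with Rayleigh fading. The outage capacity of [1] at outage probability $\delta$ has exponent $F(\beta\log(1+\rho\log\frac1{1-\delta}))$. The ergodic capacity $\mathbb EC_\epsilon(h)$ has exponent $F(\infty)$, because arbitrarily strong channel states have positive probability and dominate the mean. A more informative quantity is the average exponent $\mathbb EF(R(h))$. By Remark 2 and $\mathbb E|h|^4=2$, it is asymptotically twice the exponent without fading as $\rho\to0$.

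## VI. Concluding Remarks

For noisy isotropic classes unknown to the device, a link of rate $R$ is worth exactly as much as a Gaussian channel of capacity $R$, at the level of exponents. For subspace classes, selection changes this conclusion only when the logarithm of the library size is comparable to the dimension of the Grassmann manifold.

Several questions remain open. We have not closed the gap between $c$ and $\sqrt c$ in Theorem 3. The $o(N)$ terms in Theorem 2 are not quantified, so the results do not give sharp bounds for messages of length $o(N)$. Finally, the quantizer has exponential complexity, and we have not considered feedback from the server.

## Appendix

Constants $A,A_0,\dots$ and $O(\cdot)$ terms depend only on fixed parameters, not on $N$, the encoder, or the spherical ensemble.

### A. Tools and Proof of Lemma 1

We use four standard facts.

**(T1)** [19, Ch. 5] For uniform $O\in SO(n)$, with the Hilbert–Schmidt metric, $\operatorname{Var}\varphi(O)\le (A/n)\,\mathbb E|\nabla\varphi|^2$. A 1-Lipschitz function deviates by $s$ from its mean or median with probability at most $Ae^{-ns^2/A}$.

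**(T2)** [20] Let $u$ be bounded, $\Delta$ positive definite, and $y=\Delta^{1/2}u+z$, with $z$ independent of $u$ and of side information $\omega$. Put $\Phi=\operatorname{Cov}(u|\omega,y)$. Then

$$
dI(u;y|\omega)=\tfrac12\operatorname{tr}(\mathbb E\Phi\,d\Delta),\qquad d\,\mathbb E\Phi=-\mathbb E[\Phi\,(d\Delta)\,\Phi].
$$

**(T3)** For two laws and any event $\mathcal G$,

$$
\mathbb P(\mathcal G)\log\frac1{\mathbb P_0(\mathcal G)}\le D(\mathbb P\|\mathbb P_0)+\log2,\qquad \mathbb E_{\mathbb P}\Big|\log\frac{d\mathbb P}{d\mathbb P_0}\Big|\le D(\mathbb P\|\mathbb P_0)+2 .
$$

**(T4)** A uniform unit vector $\xi\in\mathbb R^n$ satisfies $\Pr(1-\xi_1^2\le s)\le s^{(n-1)/2}$.

Part (a) of Lemma 1 follows from $\mathbb E\exp(i(S;Y')-i(S;Y))\le1$.

For (b), the density $p$ of $y^R$ is radial and is a Gaussian convolution. The density of $|y^R|$ is therefore at most $\int|\nabla p|\le e^R\sqrt N$. Dividing by the area of the sphere and using Stirling's formula gives

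$$
\log\frac{p(y)}{\gamma(y)}\le\frac N2(\tau-1-\log\tau)+O(\log N)
$$

for $\tau=|y|^2/N$ near one. Here $\tau\to1$ in probability. In the other direction, $\Pr(\log(p/\gamma)<-t)\le e^{-t}$. This proves the first claim. The second follows from

$$
\log\frac{p(y^R|x)}{\gamma(y^R)}=NR+\tfrac12(|y^R|^2-|z|^2).
$$

For (c), realize $y^R$ as a degraded version of $y^{R'}$. Part (a) gives the first comparison. Its conditional form gives

$$
i(S;y^{R'})-i(S;y^R)\le i(x;y^{R'})-i(x;y^R)+O_P(1),
$$

and (b) gives the second. ∎

### B. Random Slices of the Sphere

Let $\xi$ be a random unit vector in $\mathbb R^n$, $n\ge5$, and let $\tau\in(-1,1)$ be jointly distributed with it. Given both, let $a$ be a uniform unit vector subject to $\langle a,\xi\rangle=\tau$. Densities are taken relative to the uniform law, and $D(a)$ is the divergence of $a$ from that law.

**Lemma 5** (Slices).

*(a) If $\tau$ is constant and $\xi$ has density at most $e^{n\beta}$, then $D(a)\le A+2\beta-n\log(1-\tau^2)$.*

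*(b) Fix $B$ and $\bar q<1$, and let $n\to\infty$. Suppose that $\xi$ has density at most $e^{nB}$ and that $\sqrt n|\tau|\le B$. Suppose that $\langle\xi,\xi'\rangle-q_n\to0$ in probability for an independent copy $\xi'$, and that $\zeta-\sqrt n\tau\to0$ in probability. If $q_n'\in[0,\bar q]$ and $q_n\le q_n'+o(1)$, then*

$$
D(a)\le D\big(\sqrt{q_n'}\,\zeta+\sqrt{1-q_n'}\,Z\,\big\|\,\gamma\big)+o(1),
$$

*where $Z$ is independent and standard normal.*

*Proof:* Take two unit vectors with inner product $\rho$, and consider their inner products with a uniform unit vector. The ratio of the joint density to the product of the marginals is

$$
K_n(\rho,\tau,\tau')=\frac{c_n}{\sqrt{1-\rho^2}}\,
\frac{\Big(1-\frac{\tau^2+\tau'^2-2\rho\tau\tau'}{1-\rho^2}\Big)_+^{(n-4)/2}}{[(1-\tau^2)(1-\tau'^2)]^{(n-3)/2}},\qquad c_n\to1 .
$$

Now let $(\xi',\tau')$ be an independent copy of $(\xi,\tau)$, and put $\rho=\langle\xi,\xi'\rangle$. If $\xi$ has density at most $e^{n\beta}$, then (T4) gives $\Pr(1-\rho^2\le s)\le(e^{4\beta}s)^{(n-1)/2}$. Hence

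$$
\mathbb E(1-\rho^2)^{-1}\le2e^{4\beta}. \tag{3}
$$

In both parts of the lemma, $a$ has a density $p$ satisfying

$$
\int p^2\le\mathbb EK_n(\rho,\tau,\tau'). \tag{4}
$$

Indeed, if $\tau$ is perturbed by a small independent uniform variable, (4) holds with equality by Fubini's theorem. Remove the perturbation using dominated convergence and weak lower semicontinuity of the $L^2$ norm. Part (a) now follows from (3), (4), and $D(a)\le\log\int p^2$.

For (b), pass to a subsequence on which $q_n\to q$, $q_n'\to q'\ge q$, and $\sqrt n\tau$ converges in law to a bounded variable $\zeta_0$. Let $e$ be a unit vector along $\mathbb E\xi$. Then

$$
\mathbb E\langle\xi,e\rangle=(\mathbb E\rho)^{1/2}\to\sqrt q,\qquad 
\mathbb E\langle\xi,e\rangle^2\le\|\mathbb E\xi\xi^{\mathsf T}\|_F=(\mathbb E\rho^2)^{1/2}\to q .
$$

Thus $\langle\xi,e\rangle\to\sqrt q$ in probability, and $\sqrt n\langle a,e\rangle$ converges in law to $\sqrt q\zeta_0+\sqrt{1-q}Z$.

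Let $\psi$ be the density of this limit relative to $\gamma$. It is bounded and continuous. With $\psi_n(a)=\psi(\sqrt n\langle a,e\rangle)$, both $\int\psi_n^2$ and $\int p\psi_n$ tend to $\int\psi^2\gamma$.

Let $K_\infty(q,\cdot,\cdot)$ be the standard bivariate Gaussian density of correlation $q$, divided by the product of its marginals. By (3), the variables $K_n$ are uniformly integrable. Therefore

$$
\mathbb EK_n\to\mathbb EK_\infty(q,\zeta_0,\zeta_0')=\int\psi^2\gamma ,
$$

where the equality is the composition rule for two Gaussian kernels of correlation $\sqrt q$. With (4), this yields $\|p-\psi_n\|_2\to0$, and hence $D(a)\to\int(\psi\log\psi)\gamma$.

By data processing, this limit is at most $D(\sqrt{q'}\zeta_0+\sqrt{1-q'}Z\|\gamma)$. Lower semicontinuity of divergence finishes the proof. ∎

### C. Proof of Lemma 2

Both $u$ and $v$ are uniform on the sphere. The pair $(v,T)$ is independent of $(S,u)$, and it is also independent of $Q$. Let $d_j$ be the block sizes and $k_j=d_1+\dots+d_j$.

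*Step 1: Concentration.* Put $W(t|v)=\Pr(T=t|v)$, discarding messages for which this vanishes identically. The vector $\sqrt\eta\,\nabla\log W(t|v)$ is the mean of $w$ given $v$ and $T=t$. That conditional law has divergence at most $\log(1/W)$ from $\mathcal N(0,I)$, so

$$
|\nabla W|\le W\sqrt{2\eta^{-1}\log(1/W)} .
$$

The right side is concave in $W$. Suppose that $\pi(Q)$ is an average of $W(t|G(Q))$ over smooth $2\sqrt N$-Lipschitz maps $G$. By Jensen's inequality, $\sqrt{-2\log\pi}$ has gradient at most $2\sqrt{N/\eta}$, so its variance is $O(1)$ by (T1).

We apply this twice. In each case $\mathbb E[-\log\pi]$ is a conditional entropy of $T$, hence at most $NR$. It follows that $\log\pi$ is within $O(\sqrt N)$ of its conditional mean in $L^1$.

First, $p(T|S,Q)=\int W(T|Qu')S(du')$. Given $(S,u,v,T)$, the matrix $Q$ is uniform on a coset of $SO(N-1)$. Thus

$$
\mathbb E|i_T-\bar\imath_T|=O(\sqrt N),\qquad \bar\imath_T=\mathbb E[i_T|S,u,v,T]. \tag{5}
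$$

Second, let $Q'$ be any uniform rotation independent of $(v,T)$. Let $\pi_j$ be the average of $W(T|Q'HQ'^{\mathsf T}v)$ over rotations $H$ that fix the first $k_j$ coordinates. This is the probability of the message given $Q'$ and the first $k_j$ coordinates of $Q'^{\mathsf T}v$. Put

$$
r_j(Q')=d_j^{-1}\log(\pi_j/\pi_{j-1}),\qquad \bar r_j=\mathbb E[r_j|v,T].
$$

Then $r_j(Q')-\bar r_j\to0$ in probability.

We also need concentration of $\jmath$. Fix a bounded profile, and put $\Delta=\operatorname{diag}(e^{2\lambda_i}-1)$. After $(S,u)$ is rotated by an independent uniform $O$, which preserves its law, $\jmath(\lambda)$ becomes

$$
\log\int e^{-|z+\Delta^{1/2}O(u-u')|^2/2}S(du')+\sum_i\lambda_i+\tfrac12|y^\lambda|^2 .
$$

Its gradient is $O(\sqrt N+|z|)$ in $z$ and $O(N+\sqrt N|z|)$ in $O$. Let $\bar\jmath(\lambda)$ be its average over $O$ and $z$, which is a rotation-invariant function of $(S,u)$. By (T1) and the Gaussian Poincaré inequality,

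$$
\mathbb E|\jmath(\lambda)-\bar\jmath(\lambda)|=O(\sqrt N). \tag{6}
$$

*Step 2: The profile.* Since $\mathbb E[\pi_{j-1}/\pi_j]\le1$, we have $r_j\ge-\delta$ with probability tending to one. Also, with probability tending to one,

$$
\sum_jd_jr_j=\log\frac{W(T|v)}{p(T)}\le\log\frac1{p(T)}\le N(R+\delta).
$$

Let $\hat r_j$ be the least multiple of $\delta$ that is at least $\bar r_j+2\delta$. With probability tending to one,

$$
\hat r_j\ge r_j(Q')+\delta,\qquad \hat r_j\ge0,\qquad \sum_jd_j\hat r_j\le N(R+5\delta). \tag{7}
$$

If either of the last two conditions fails, reset all $\hat r_j$ to zero. Define $\lambda_i=\hat r_{j+1}$ on block $j<J$, and $\lambda_i=0$ on block $J$. This profile is a function of $(v,T)$. It is bounded, takes $O(1)$ values, and has $\bar\lambda\le R+6\delta$ for large $N$.

*Step 3: Replacing the columns of $Q$.* Define

$$
\mathcal E=\{\bar\imath_T>\bar\jmath(\lambda)\},\qquad \Gamma=(\lambda,1_{\mathcal E}).
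$$

The label $\Gamma$ is a function of $(S,u,v,T)$ with $O(1)$ values.

Draw $b$ uniformly from $[0,N^{-1/2}]$, and let $g=\sqrt b\,v+z'$ with fresh standard Gaussian noise. Put $\Xi=(T,\Gamma,b,g)$ and $y=y^\lambda$. The *reference law* of $(\Gamma,g)$ is the uniform law on the range of $\Gamma$ times $\mathcal N(0,I)$. Given $(S,u,v,T,b)$, the divergence of $(\Gamma,g)$ from this law is at most

$$
O(1)+\sqrt N/2. \tag{8}
$$

By convexity, (8) also bounds the expected divergence under each conditioning used below.

Let $Q_k=(a_1,\dots,a_k)$ be the first $k$ columns of $Q$. Let $\ell_k$ be the log-density of $(\Xi,Q_k,y_{>k})$ given $S$. The dominating measure is the product of the marginal laws of $T$, $b$ and $Q_k$, the reference law of $(\Gamma,g)$, and the standard Gaussian law for $y_{>k}$.

The difference $\ell_N-i_T$ is the log-density of $(\Gamma,g)$ given $(S,Q,T,b)$. For each fixed value of the profile, $(T,b)$ is independent of $(S,y^\lambda)$. On the event that this value occurs, $\ell_0-\jmath(\lambda)$ is therefore the log-density of $(\Gamma,g)$ given $(S,T,b,y^\lambda)$.

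By (8) and (T3), both differences are $O(\sqrt N)$ in $L^1$. With (5) and (6), we obtain

$$
\mathbb E[i_T-\jmath(\lambda)]^+\le\mathbb E[1_{\mathcal E}(\ell_N-\ell_0)]+O(\sqrt N). \tag{9}
$$

Put $k_*=N-d_J$. The variables $y_{>k_*}$ are independent noise, and $\mathcal E$ is determined by $\Xi$. Hence

$$
\mathbb E[1_{\mathcal E}(\ell_N-\ell_{k_*})]\le I(Q;\Xi|S,Q_{k_*})\le I(Q;\Xi|S,u,Q_{k_*})\le\frac{d_J}2\log\Big(1+\frac1\eta\Big)+O(\sqrt N). \tag{10}
$$

The middle step uses the independence of $Q$ and $(S,u)$. For the last step, only a $d_J$-dimensional component of $v$ remains unknown, and its mean energy is $d_J$. The message sees it through noise of variance $\eta$, while $(\Gamma,g)$ contributes at most (8).

For $k\le k_*$, put

$$
\omega=(S,\Xi,Q_{k-1},y_{>k}),\qquad V=\operatorname{span}(Q_{k-1})^\perp,\qquad n=\dim V\ge d_J .
$$

Given $\omega$, let $D^a$ be the divergence of $a_k$ from the uniform law on the unit sphere of $V$. Let $D^y$ be the divergence of $y_k$ from $\gamma$. The chain rule gives

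$$
\mathbb E[1_{\mathcal E}(\ell_k-\ell_{k-1})]=\mathbb E[1_{\mathcal E}(D^a-D^y)].
$$

By (9) and (10), it remains to prove that

$$
\mathbb E[D^a-D^y]^+\to0 \tag{11}
$$

for every sequence $k=k(N)\le k_*$.

*Step 4: One column.* Let $k$ lie in block $j<J$. Write $v_V$ for the projection of $v$ on $V$, and set

$$
\xi=\frac{v_V}{|v_V|},\qquad \tau=\frac{u_k}{|u_{\ge k}|},\qquad \hat v=\mathbb E[v_V|\omega],\qquad \hat q=\frac{|\hat v|^2}{n}.
$$

We establish four facts.

(i) *Given $(\omega,u,v)$, the column $a_k$ is uniform in $V$ subject to $|a_k|=1$ and $\langle a_k,\xi\rangle=\tau$.* Indeed, given $(S,u,v)$, the matrix $Q$ is uniform subject to $Qu=v$ and is independent of $(\Xi,y)$.

(ii) *Given $(\omega,u)$, the vector $\xi$ has density at most $e^{n\beta}$, where $\mathbb E\beta^2=O(1)$.* Given $(S,u,Q_{k-1})$, it is uniform. By Bayes' rule, we may take

$$
n\beta=2\sqrt{bN}\,|g|-\log p(T,\Gamma|S,u,Q_{k-1}).
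$$

This has second moment $O(N^2)$, since $(T,\Gamma)$ takes $e^{O(N)}$ values.

(iii) *If $\xi'$ is a conditionally independent copy of $\xi$ given $\omega$, then $\langle\xi,\xi'\rangle-\hat q\to0$ and $\langle\xi,\hat v\rangle/\sqrt n-\hat q\to0$ in probability.* Let $\Phi=\operatorname{Cov}(v|\omega)$. By (T2), the derivative of $\mathbb E[\operatorname{tr}\Phi\,|\,b]$ in $b$ is $-\mathbb E[\|\Phi\|_F^2\,|\,b]$. Averaging over $b$ gives $\mathbb E\|\Phi\|_F^2\le N^{3/2}$. The conditional variances of $\langle v_V,v_V'\rangle$ and $\langle v_V,\hat v\rangle$ are at most $\|\Phi\|_F^2+2N\|\Phi\|_F$, whose mean is $o(n^2)$. Both have conditional mean $n\hat q$, and $|v_V|^2/n\to1$.

(iv) *$\hat q\le1-e^{-2\lambda_k}+o_P(1)$.* Complete $Q_{k-1}$ to a rotation $Q'$ using fresh uniform randomness. Then $Q'$ is uniform and independent of $(v,T)$, so (7) applies. Let $\Pi$ project onto its columns in block $j+1$.

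Given $(\omega,v)$, the range of $\Pi$ is a uniform $d_{j+1}$-dimensional subspace of $V$. Such a projection multiplies inner products of vectors in $V$ of norm at most $\sqrt N$ by $d_{j+1}/n$, up to $o_P(N)$. By (iii), wherever $\hat q$ is bounded away from zero,

$$
\cos^2\angle(\Pi v,\Pi\hat v)=\hat q+o_P(1).
$$

In view of (7), it suffices to show that the event

$$
\mathcal G=\big\{\cos^2\angle(\Pi v,\Pi\hat v)\ge1-e^{-2\lambda_k},\quad r_{j+1}(Q')\le\lambda_k-\delta\big\}
$$

has vanishing probability.

Define a law $\mathbb P_0$ by drawing $(\Gamma,g)$ independently from the reference law, and generating $y$ from $u$ with the profile recorded in $\Gamma$. Keep the same function $\hat v$ of $\omega$, extended arbitrarily where necessary. By (8), $D(\mathbb P\|\mathbb P_0)=O(\sqrt N)$.

Under $\mathbb P_0$, condition on $(S,u,Q',\Xi,y)$ and the first $k_j$ coordinates of $Q'^{\mathsf T}v$. Then $\hat v$ and $\lambda_k$ are fixed. The vector $\Pi v$ has density $\pi_{j+1}/\pi_j=e^{d_{j+1}r_{j+1}}$ relative to a rotation-invariant law on the range of $\Pi$. By (T4), the conditional probability of $\mathcal G$ is at most

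$$
e^{d_{j+1}(\lambda_k-\delta)}e^{-(d_{j+1}-1)\lambda_k}=O(e^{-\delta d_{j+1}}).
$$

Now (T3) gives $\mathbb P(\mathcal G)\to0$, which proves (iv).

We can now prove (11). For large fixed $B$, let $\mathcal H=\{\beta\le B,\ \sqrt n|\tau|\le B\}$. This event is determined by $(\omega,u)$, and $\Pr(\mathcal H^c)=O(B^{-2})$. Let $\tilde D^a$ and $\tilde D^y$ be the two divergences given $(\omega,1_{\mathcal H})$. By convexity and $I(y_k;1_{\mathcal H}|\omega)\le H(1_{\mathcal H})$,

$$
\mathbb E[D^a-D^y]^+\le\mathbb E[\tilde D^a-\tilde D^y]^++H(1_{\mathcal H}).
$$

By (i), (ii), convexity, and Lemma 5(a), $\tilde D^a$ is at most the conditional mean of $A+2\beta-n\log(1-\tau^2)$. This variable has bounded second moment by (T4). The contribution of $\mathcal H^c$ is therefore $O(1/B)$.

On $\mathcal H$, the quantity $\tilde D^a$ is bounded. Conditioning both copies in (iii) on $\mathcal H$ multiplies probabilities by at most $\Pr(\mathcal H|\omega)^{-2}$. This factor is bounded in probability on $\mathcal H$, because $\Pr(\mathcal H\cap\{\Pr(\mathcal H|\omega)\le s\})\le s$. Also, $u_k-\sqrt n\tau\to0$ in probability.

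Thus the conditional laws satisfy the hypotheses of Lemma 5(b) in probability, with $\zeta=u_k$, $q_n=\hat q$, and $q_n'=1-e^{-2\lambda_k}$. Since that lemma holds for arbitrary sequences, it yields $1_{\mathcal H}[\tilde D^a-\tilde D^y]^+\to0$ in probability, and hence in $L^1$. Letting $B\to\infty$ proves (11). ∎

### D. Proof of Lemma 3

We first compare means. Since $\mathbb E|y^\lambda|^2=N$,

$$
\mathbb E\jmath(\lambda)=\sum_i\lambda_i-\Psi(\lambda),\qquad \Psi(\lambda)=I(u;y^\lambda|S).
$$

Put $s_i=e^{2\lambda_i}-1$, $\Phi=\operatorname{Cov}(u|S,y^\lambda)$, and $m_i=\mathbb E\Phi_{ii}$. By (T2) and comparison with linear estimation,

$$
\partial\Psi/\partial\lambda_i=(1+s_i)m_i\in[0,1].
$$

By isotropy, conjugating the SNR matrix $\Delta=\operatorname{diag}(s_i)$ by a rotation conjugates $\mathbb E\Phi$ by the same rotation. Differentiate this statement along rotations in the $(i,l)$ plane and use (T2). For $i\ne l$, the $(i,l)$ entry gives

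$$
m_l-m_i=(s_i-s_l)\,\mathbb E[\Phi_{ii}\Phi_{ll}+\Phi_{il}^2].
$$

Consequently,

$$
(1+s_i)m_i-(1+s_l)m_l=(s_i-s_l)\,\mathbb E\big[\Phi_{ii}\big(1-(1+s_l)\Phi_{ll}\big)-(1+s_l)\Phi_{il}^2\big]. \tag{12}
$$

Let $\mathcal B$ be a block on which $s_l=s$, and put $q=s/(1+s)$. Estimating $u_{\mathcal B}$ by $\sqrt q\,y^\lambda_{\mathcal B}$ shows that

$$
(1+s)\sum_{l\in\mathcal B}\Phi_{ll}\le\mathbb E\big[\,|\sqrt{1-q}\,u_{\mathcal B}-\sqrt q\,z_{\mathcal B}|^2\,\big|\,S,y^\lambda\big].
$$

The squared norm has mean $|\mathcal B|$ and standard deviation $O(\sqrt N)$. Since $\operatorname{tr}\Phi\le N$, the expectation in (12), summed over any two distinct blocks, is at least

$$
-O\big(N^{3/2}+\mathbb E\|\Phi\|_F^2\big).
$$

Now consider the profiles $\bar\lambda+\theta(\lambda-\bar\lambda)+b$, for $\theta\in[0,1]$ and $b\in(0,N^{-1/2}]$. With $s_i$, $m_i$ and $\Phi$ evaluated along this family,

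$$
\partial_\theta\Psi=\frac1{2N}\sum_{i,l}(\lambda_i-\lambda_l)\big[(1+s_i)m_i-(1+s_l)m_l\big]\ge-O\big(\sqrt N+N^{-1}\mathbb E\|\Phi\|_F^2\big).
$$

Here we used that the weights $(\lambda_i-\lambda_l)(s_i-s_l)$ are nonnegative, bounded, and constant on pairs of blocks.

By (T2), $\partial_b\sum_im_i\le-2\mathbb E\|\Phi\|_F^2$. The average of $\mathbb E\|\Phi\|_F^2$ over $b$ is thus at most $N^{3/2}$. The shift by $b$ changes $\Psi$ by at most $\sqrt N$. Integrating in $\theta$ gives

$$
\mathbb E\jmath(\lambda)\le\mathbb E\jmath(\bar\lambda)+O(\sqrt N), \tag{13}
$$

uniformly over spherical isotropic ensembles.

Finally, let $\mathcal A=\{\bar\jmath(\lambda)>\bar\jmath(\bar\lambda)\}$. This is a rotation-invariant event of $(S,u)$. If it has positive probability, conditioning on it gives another spherical isotropic ensemble, with classes $S(\cdot|\mathcal A)$.

For either profile, this conditioning changes $\jmath$ by $\log\Pr(\mathcal A|S,y)-\log\Pr(\mathcal A|S)$. Multiplied by $1_{\mathcal A}$, each term has mean absolute value at most one. Applying (13) to the conditioned ensemble gives

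$$
\mathbb E[1_{\mathcal A}(\jmath(\lambda)-\jmath(\bar\lambda))]\le O(\sqrt N).
$$

Together with (6), this proves the lemma. ∎

### E. Proofs of Theorems 1 and 2 and Corollary 1

*Theorem 1.* First consider the setting of Lemma 2. Lemmas 2 and 3 and Markov's inequality give $i_T\le\jmath(\bar\lambda)+2\delta N$, outside an event of probability at most

$$
\frac{\log(1+1/\eta)}{2J\delta}+o(1).
$$

The profile is independent of $(S,u,z)$. Lemma 1 therefore gives $\jmath(\bar\lambda)\preceq i(S;y^R)+6\delta N$, where the link acts on $u$. Let $J\to\infty$ and then $\delta\to0$. Since $(QS,Qu)$ has the law of $(S,u)$, we obtain

$$
i(S;T)\preceq i(S;y^R) \tag{14}
$$

for randomized encoders of $u+\sqrt\eta w$, with the link acting on $u$. This holds for arbitrary sequences of spherical ensembles and encoders, so it holds uniformly.

For a general noisy ensemble, fix $R'>R$. Choose $0<\eta<\sigma_0^2$ so small that

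$$
(1-e^{-2R'})(1-\eta)>1-e^{-2R}. \tag{15}
$$

Split the white noise to write $x=u'+\sqrt\eta w$, where $|u'|^2/N\to1-\eta$ in probability.

Round the radius $\varrho=|u'|$ to a multiple of $1/N$. On an event of vanishing probability, reset it so that $\varrho^2/N\to1-\eta$ uniformly. Because of the remaining noise, this changes the law of $(S,x)$ by $o(1)$ in total variation. It therefore changes the information densities by $o_P(1)$. The radius now takes polynomially many values, so conditioning on it changes information densities by $O_P(\log N)$.

Given $\varrho$, the vector $u=\sqrt Nu'/\varrho$ is a sample from a spherical isotropic ensemble. Since $N/\varrho^2\ge1$ for large $N$, the message is a randomized function of $u+\sqrt\eta w$. Thus (14) applies.

By (15), the rate-$R$ link acting on $u$ is a degraded version of the rate-$R'$ link acting on $x$, given $\varrho$. Lemma 1 now yields

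$$
i(S;T)\preceq i(S;y^{R'})\preceq i(S;y^R)+N(R'-R).
$$

Let $R'\downarrow R$. ∎

*Theorem 2.* Suppose that an encoder resolves $L$ classes with error at most $\epsilon$. By (1) and Theorem 1,

$$
\Pr\big(i(S;y^R)>\log L-2\delta N\big)\ge1-\epsilon-o(1).
$$

By (1) again, the Gaussian link resolves $\lceil Le^{-3\delta N}\rceil$ classes with error at most $\epsilon+o(1)$. This proves the first inequality.

For the second, we use rejection sampling (cf. [21]). Take $R'<R''<R$, and draw $\lfloor e^{NR}\rfloor$ independent standard Gaussian codewords. Given $x$, accept a codeword $y$ with probability

$$
\min\{1,\,e^{-NR''}p_{R'}(y|x)/\gamma(y)\},
$$

where $p_{R'}$ is the transition density of the rate-$R'$ link. Send the first accepted index.

An accepted codeword has density proportional to $\min\{p_{R'}(y|x),e^{NR''}\gamma(y)\}$. By the calculation in Lemma 1(b), the mass of this function tends to one in probability. Some codeword is therefore accepted with probability tending to one, and its joint law with $x$ is within $o(1)$ of that of $y^{R'}$ in total variation.

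The randomness of this scheme is independent of the classes and can be fixed without increasing the average error. Lemma 1(c) and (1), with $R'\uparrow R$, give the second inequality. The last assertion follows from (1). ∎

*Corollary 1.* For a Gaussian class with covariance $\Sigma$,

$$
\log\frac{p(y^R|S)}{\gamma(y^R)}=-\frac12\log\det((1-q)I+q\Sigma)+\frac12\big(|y^R|^2-\chi_N^2\big). \tag{16}
$$

The last term is $o_P(N)$, so Lemma 1(b) gives (a). In (b), undoing the rotation makes the left side of (16) an i.i.d. sum, and the law of large numbers applies. ∎

### F. Proof of Lemma 4

Write $F=F(R)$. Choose $A_0$ so that $\Pr(|x|^2>A_0N)\le e^{-3N}$, and define

$$
h_t(P)=\frac1N\log\frac{\Pr(T=t,\ |x|^2\le A_0N\mid P)}{p(t)} .
$$

Discard messages for which the numerator vanishes identically. Comparing Gaussian densities on the ball shows that $h_t$ is $O(1)$-Lipschitz in operator norm. For uniform $P$, we also have $\mathbb Ee^{Nh_t(P)}\le1$.

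Let $\hat x=x/|x|$, $\alpha=|P\hat x|^2$, and $\alpha_*=\kappa\mu_1\in(0,1)$. Given $(x,\alpha)$, the subspace $P$ is uniform on an orbit of the rotations fixing $\hat x$. Let $H(\hat x,t)$ be the mean of $h_t$ on the orbit with $\alpha=\alpha_*$.

A rotation in the plane of $P\hat x$ and $(I-P)\hat x$ carries one orbit to the other and moves $P$ by $O(|\alpha-\alpha_*|)$. Combining (T1) with chi-square concentration of $\alpha$ gives a constant $A_1$ such that, for large $N$,

$$
\Pr\big(|h_t(P)-H(\hat x,t)|>A_1\sqrt a\big)\le e^{-2aN}, \tag{17}
$$

whenever $t$ is a function of $x$. The same argument applies after rotating both $P$ and $x$ by a rotation chosen as a function of $x$.

Put $A_*=2A_1+6$, and suppose that the lemma fails for infinitely many $N$. By the assumed bound on $p(\mathcal D(P))$,

$$
\Pr\big(T\in\mathcal D(P),\ |x|^2\le A_0N,\ h_T(P)\le F+(A_*-2)\sqrt a\big)\le e^{-2\sqrt aN}.
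$$

Together with (17), this shows that the set

$$
G=\{\hat x:\ H(\hat x,t)\ge F+(A_1+4)\sqrt a\text{ for some }t\}
$$

has uniform measure at least $e^{-aN}/2$. Random covering gives $\lceil e^{2aN}\rceil$ rotations $O_j$ such that all but a vanishing fraction of directions satisfy $O_j\hat x\in G$ for some $j$.

Define a new encoder that sends such a $j$ and a corresponding $t$. Its rate is at most $R+3a$. The server accepts a class $P$ if

$$
h_t(O_jPO_j^{\mathsf T})\ge F+4\sqrt a .
$$

The true class is accepted with probability tending to one, by (17). An independent class is accepted with probability at most $e^{-N(F+4\sqrt a)}$. Every exponent below $F+4\sqrt a$ is therefore achievable along the subsequence.

Corollary 1 and Lemma 1(c) bound the achievable exponent by $F(R+3a)\le F+3\sqrt a$, a contradiction. ∎

### G. Proof of Theorem 3

*1) Upper bounds.* Counting messages gives $L\le e^{NR}/(1-\epsilon)$. For every subspace, $\log[p(x|P)/\gamma(x)]=NF(\infty)+o_P(N)$, with a law that does not depend on $P$. The lower bound in (1), with reference density $\gamma$, gives $\log L\le NF(\infty)+o(N)$. This proves the second statement of (a). By enlarging $b_2$, it suffices to prove the first for small $c$.

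Put $\epsilon_1=(1-\epsilon)/2$ and $a=A_2c\le1$, with $A_2$ chosen below. Call $P$ *conspicuous* for an encoder if some message set $\mathcal D$ satisfies

$$
p(\mathcal D)\le e^{-N(F(R)+A_*\sqrt a)},\qquad \Pr(T\in\mathcal D|P)\ge\epsilon_1 .
$$

We claim that, for large $N$ and every encoder, the conspicuous subspaces have measure less than $e^{-2cN^2}$.

Otherwise, (T1) shows that at least half of all subspaces $P'$ lie within Hilbert–Schmidt distance $O(\sqrt{cN})$ of a conspicuous $P$. For such a pair,

$$
D\big(\mathcal N(0,\Sigma_P)\,\|\,\mathcal N(0,\Sigma_{P'})\big)=\frac{\sigma^4}{4(1+\sigma^2)}\|P-P'\|_F^2=O(cN).
$$

By (T3), the set $\mathcal D$ witnessing that $P$ is conspicuous has probability at least $e^{-O(cN)/\epsilon_1}$ under $P'$. Assign such a set to each of these $P'$, and the empty set to the others. For sufficiently large $A_2$, this contradicts Lemma 4. The claim follows.

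Now suppose that $L\ge e^{N(F(R)+(A_*+1)\sqrt a)}$ classes have error at most $\epsilon$. At least $\epsilon_1L$ of them have success probability at least $\epsilon_1$. The decision regions are disjoint, so at most $e^{N(F(R)+A_*\sqrt a)}$ of them violate the required bound on $p(\mathcal D)$. For large $N$, at least $L_0=\lceil e^{NF(R)}\rceil$ of the classes are thus conspicuous.

The probability that the library contains $L_0$ conspicuous classes for some encoder in $\mathcal F$ is at most

$$
|\mathcal F|\,\big(Me^{-2cN^2}\big)^{L_0}\to0 .
$$

This proves (a).

*2) Selection of classes.* Fix $\phi\in(0,\kappa]$ and a small $\theta>0$. Put $m=\min\{K,\lfloor\phi N\rfloor\}$. For independent uniform subspaces $P$ and $E$ of dimensions $K$ and $m$,

$$
\Pr\big(\operatorname{tr}(PE)\ge(1-\theta)m\big)\ge(\sqrt\theta/3)^{mN}. \tag{18}
$$

To see this, generate an orthonormal basis of $E$ one vector at a time. At each step, the range of $P$ contains a unit vector orthogonal to all previous vectors. The next vector lies within $\sqrt\theta$ of it with conditional probability at least $(\sqrt\theta/3)^N$.

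Split $[(1-\theta)m,m]$ into at most $N$ intervals of length at most one. Let $\mathcal U(E)$ be the set of $P$ for which $\operatorname{tr}(PE)$ lies in the most probable interval. Its measure is at least $1/N$ times the right side of (18).

Before the library is drawn, choose $L_1=\lfloor e^{NR_1}\rfloor$ independent uniform subspaces $E_t$. Split the library into $L_1L_2\le e^{NR}$ nearly equal parts, with $L_2$ parts for each $t$. If

$$
c>\phi\log(3/\sqrt\theta), \tag{19}
$$

then, with probability tending to one, every part contains a member of its set $\mathcal U(E_t)$. Select the first such member. Given the $E_t$ and the success of this search, the selected classes are independent and uniform in their respective sets.

Put $\mu_\theta=\mu_1-\theta(\mu_1-\mu_0)>1$. A sample from group $t$ satisfies $|E_t\hat x|^2\ge\phi\mu_\theta-o_P(1)$. For any other group $t'$, the variable $|E_{t'}\hat x|^2$ has a beta distribution, and it exceeds $\alpha>\phi$ with probability $e^{-Nd(\phi\|\alpha)/2+o(N)}$. The device can therefore identify the group with vanishing error if

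$$
R_1<\tfrac12d(\phi\|\phi\mu_\theta). \tag{20}
$$

Take $\phi=\kappa$, $L_2=1$, $R_1<R$, and $\theta$ small. Since $F(\infty)=\frac12d(\kappa\|\kappa\mu_1)$, sending the group index proves (c). Here and below, the error vanishes on average. We can fix the design randomness and then apply Markov's inequality over libraries.

*3) A gain for small $c$.* Now take $\phi$ small. The device sends $t$, and spends the remaining $N(R-R_1)$ nats on the Gaussian quantizer for the component of $x$ in $E_t^\perp$.

Within group $t$, this component comes from a rotation-invariant Gaussian ensemble on $E_t^\perp$. Its covariance $\Sigma'$ is the compression of $\Sigma_P$ to that space. Up to $o(1)$, its power per dimension is a deterministic number

$$
\tau=1-\phi(\mu_1-1)+O(\phi\theta+\phi^2).
$$

By (20), we may take

$$
2R_1=\phi(\mu_1-1-\log\mu_1)+O(\phi\theta+\phi^2).
$$

Put $s=e^{2R}-1$, and define $s'$ by $(1-\phi)\log(1+s'\tau)=2(R-R_1)$. Expanding gives

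$$
\frac{s'-s}{1+s}=\phi\,\Theta+O(\phi\theta+\phi^2),\qquad 
\Theta=\log((1+s)\mu_1)-\frac{\mu_1-1}{1+s}.
$$

The compression of $P$ to $E_t^\perp$ has $K-m$ eigenvalues equal to one. Its other $N-K$ eigenvalues have sum at most $\theta m$. Hence

$$
\log\det(I+s'\Sigma')\le(K-m)\log(1+s'\mu_1)+(N-K)\log(1+s'\mu_0)+O(\theta m).
$$

By (1), (16), and the direct part of Theorem 2, the two stages together achieve any exponent below $R$ minus the limit superior of this bound divided by $2N$.

Let $\nu=\kappa\delta_{\mu_1}+(1-\kappa)\delta_{\mu_0}$, so that $F(R)=R-\frac12\int\log(1+s\mu)\,d\nu$. The achievable exponent is then at least

$$
F(R)+\frac\phi2\big[\log(1+s\mu_1)-\chi\Theta\big]-O(\phi\theta+\phi^2),\qquad 
\chi=\int\frac{(1+s)\mu}{1+s\mu}\,d\nu .
$$

Jensen's inequality gives $0<\chi\le1$. Moreover, $\Theta<\log(1+s\mu_1)$, because

$$
\log\frac{(1+s)\mu_1}{1+s\mu_1}\le\frac{\mu_1-1}{1+s\mu_1}<\frac{\mu_1-1}{1+s}.
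$$

The bracket is therefore strictly positive. Fix $\theta$ small enough and take $\phi=c/(2\log(3/\sqrt\theta))$. Then (19) holds, and (b) follows for all small $c$.

For the final assertion, the upper bound follows from (a) and monotonicity in $M$. For the lower bound, take the first $L$ library members and apply Theorem 2 with vanishing error. ∎

### H. Proof of Proposition 1

The function $F$ is continuous by Lemma 1(c). For achievability, combine the quantizer with a channel code of rate slightly below $R(h)$ and vanishing maximal error.

For the converse, let $p_0$ be the i.i.d. complex Gaussian density of variance $1+\rho|h|^2$. Uniformly over inputs satisfying the power constraint, the output $Y$ obeys

$$
\log\frac{p(Y|X)}{p_0(Y)}\le NR(h)+o_P(N).
$$

Use the rejection sampler of Appendix E with codewords drawn from $p_0$. It simulates the entire link, with vanishing total variation error, by an encoder of rate $R(h)+\delta$. Apply Theorem 2 and let $\delta\to0$.

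If $\beta=1/2$, send the coordinates of $(1-\delta_N)x/\sqrt2$ as real and imaginary parts, where $\delta_N\to0$ slowly enough that the power constraint holds with probability tending to one. Send zero otherwise. Up to vanishing total variation, the output is equivalent to $y^{R_N}$ with $R_N\to R(h)$. Lemma 1(c) and (1) complete the proof. ∎
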